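\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\T}{\intercal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\PR}{\Pi_{\mathrm{R}}}
\newcommand{\PC}{\Pi_{\mathrm{C}}}
\newcommand{\mg}{\mathbf{g}}
\newcommand{\mo}{\mathbf{o}}
\newcommand{\ms}{\mathbf{s}}
\newcommand{\mw}{\mathbf{w}}
\newcommand{\mx}{\mathbf{x}}
\newcommand{\my}{\mathbf{y}}
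\newcommand{\mz}{\mathbf{z}}
\newcommand{\meps}{\boldsymbol{\epsilon}}
\newcommand{\mxi}{\boldsymbol{\xi}}
\newcommand{\ox}{\bar{x}}
\newcommand{\ta}{\tilde{\alpha}}
\newcommand{\N}[1]{[\![#1]\!]}

\title{\LARGE \bf A Short Convergence Proof for Robust Gradient Tracking over Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Pu's convergence theorem for R-Push-Pull, a gradient tracking method for smooth and strongly convex optimization over directed networks with noisy links. After one correction, the weighted average of the iterates obeys a stochastic gradient recursion that contains no tracking error. The distance from the agents to this corrected average is a stable linear filter of past gradients and noise, and one convexity inequality absorbs it. The proof gives linear convergence to a neighborhood of the optimum under a single stepsize condition, which is weaker than the original one and does not involve the strong convexity parameter. We also recover the original rate and the original bounds on the limiting errors.
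\end{abstract}

\section{Introduction}

A network of $n\ge2$ agents, of which the $i$-th has access only to $f_i:\R^p\to\R$, is to solve
\begin{equation}\label{problem}
\min_{x\in\R^p} f(x):=\frac1n\sum_{i=1}^n f_i(x)
\end{equation}
by sending messages along directed links. The Push-Pull/AB method \cite{pushpull,ab} does so at a linear rate, but noise in the messages accumulates in its gradient tracker. Pu \cite{pu} removed this defect by tracking cumulative gradients. The main theorem of \cite{pu} says that the resulting method, R-Push-Pull, approaches an explicit neighborhood of the optimum linearly in mean square.

The proof in \cite{pu} follows \cite{quli,punedic}. It couples the optimization, consensus and tracking errors in a $3\times3$ system of inequalities with fourteen constants. To set up the system, it expands the second moment of a gradient difference and bounds the correlation between the noise and the next gradient. Stability is then read off from a determinant.

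Later work has produced other noise-robust tracking methods \cite{wangbasar,zhao,wwc} and better analyses of stochastic gradient tracking. For doubly stochastic weights, Alghunaim \cite{alghunaim} gives a one-step Lyapunov proof in coordinates that are centered at the optimum and free of gradient differences. In that setting the tracking error does not enter the recursion for the average. For Push-Pull it does. In nonconvex problems this term has been handled by a multi-step descent analysis \cite{liang,youpu} or by adding variance reduction to the algorithm \cite{dong}.

\subsection{Main Contribution}

We prove convergence of R-Push-Pull without estimating the tracking error. That error is the increment of a stable variable, so a shift of the average removes it exactly; see \eqref{w}. The remaining terms are paid for by the negative squared gradient that convexity supplies. The proof of Theorem~\ref{thm} thus needs no gradient differences, no correlation estimate and no matrix recursion.

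Theorem~\ref{thm} covers every stepsize allowed in \cite{pu}, at a rate that is at least as good. Its error bound for the tracker noise vanishes with the stepsize, which the bound of \cite{pu} does not. Corollary~\ref{cor} then recovers the theorem of \cite{pu} with its own constants. Only this last comparison returns to the three errors of \cite{pu}, and it uses only their upper limits.

Several ingredients are borrowed. Centering the tracker at the optimum appears, for example, in \cite{alghunaim}. Following a corrected iterate is the idea of perturbed iterate and error feedback analyses \cite{mania,stich}, and our correction expresses in one step the kind of cancellation that \cite{liang,youpu} obtain over many. Exponentially weighted norms were used for gradient tracking in \cite{diging}. The three-point identity is from \cite{chenteboulle}.

\subsection{Notation}

The local variables $x_i,s_i$ are the rows of $\mx,\ms\in\R^{n\times p}$. We put $F(\mx):=\sum_i f_i(x_i)$, so that $\nabla F(\mx)$ has rows $\nabla f_i(x_i)$. A norm on $\R^n$ is extended to $\R^{n\times p}$ by taking the $2$-norm of the vector of column norms. Matrices acting on $\R^n$ carry the induced operator norm. Norms without a subscript are Euclidean. For a random matrix we write
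\[
|\mx|:=(\bE\|\mx\|^2)^{1/2},
\]
with the subscript of the underlying norm. The spectral radius is $\rho(\cdot)$, and $\mJ:=\one\one^\T/n$.

\subsection{Organization}

Sections~\ref{sec:problem} and~\ref{sec:method} recall the problem and the method. Section~\ref{sec:analysis} contains the analysis. Section~\ref{sec:example} shows by example why two points of the original statement need amending, and Section~\ref{sec:conclusions} concludes.

\section{Problem Formulation}\label{sec:problem}

A nonnegative matrix $\mathbf{M}=[m_{ij}]$ induces the directed graph $\mathcal{G}_{\mathbf{M}}$ on $\{1,\dots,n\}$ that has an edge from $j$ to $i$ when $m_{ij}>0$. Our three assumptions are those of \cite{pu}.

\begin{assumption}\label{asp:f}
Every $f_i$ is $\mu$-strongly convex, and every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

Let the row vector $x^*$ solve \eqref{problem}, and put $\mx^*:=\one x^*$ and $\kappa:=L/\mu$.

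\section{The Robust Gradient Tracking Method}\label{sec:method}

Fix $\alpha>0$ and $\gamma,\eta\in(0,1]$. Let $\mC_\gamma:=(1-\gamma)\mI+\gamma\mC$ and $\mR_\eta:=(1-\eta)\mI+\eta\mR$. From arbitrary $\mx_0,\ms_0$, R-Push-Pull iterates
\begin{subequations}\label{alg}
\begin{align}
\ms_{k+1}&=\mC_\gamma\ms_k+\gamma\meps_k+\nabla F(\mx_k),\label{alg_s}\\
\mx_{k+1}&=\mR_\eta\mx_k+\eta\mxi_k-\alpha\my_k,\label{alg_x}
\end{align}
\end{subequations}
where $\my_k:=\ms_{k+1}-\ms_k$.

\begin{assumption}\label{asp:noise}
The noise matrices $\meps_k,\mxi_k$, $k\ge0$, are independent and centered, with $|\meps_k|\le\sigma_{\epsilon}$ and $|\mxi_k|\le\sigma_{\xi}$.
\end{assumption}

The rows of one noise matrix may be dependent. We abbreviate $\sigma_s:=\gamma\sigma_\epsilon$ and $\sigma_x:=\eta\sigma_\xi$.

\begin{assumption}\label{asp:graph}
The matrices $\mR$ and $\mC^\T$ are nonnegative and row-stochastic, with positive diagonals. Some node is the root of a spanning tree in both $\mathcal{G}_{\mR}$ and $\mathcal{G}_{\mC^\T}$.
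\end{assumption}

The next lemma is standard; a proof is in Appendix~\ref{app:support}.

\begin{lemma}\label{lem:network}
There are $u,v\ge0$ with $u^\T\mR=u^\T$, $\mC v=v$, $u^\T\one=\one^\T v=n$ and $\theta:=u^\T v/n>0$. With $\PR:=\one u^\T/n$ and $\PC:=v\one^\T/n$, there are inner-product norms $\|\cdot\|_\rR,\|\cdot\|_\rC\ge\|\cdot\|$ such that
\[
\tau_\rR:=\|\mR_\eta-\PR\|_\rR<1,\quad \tau_\rC:=\|\mC_\gamma-\PC\|_\rC<1 .
\]
\end{lemma}

\section{Convergence Analysis}\label{sec:analysis}

Fix any such norms, for instance those of \cite{pu}, and any constants with $\|\cdot\|_\rR\le\delta\|\cdot\|_\rC$ and $\|\cdot\|_\rC\le\delta'\|\cdot\|$. Define
\begin{gather*}
\mP:=\mI-\PR,\quad \mQ:=\mI-\PC,\quad \ox_k:=u^\T\mx_k/n,\\
a:=1-\tau_\rR^2,\quad b:=1-\tau_\rC^2,\quad \ta:=\alpha\theta,\\
\phi:=\|\mP\|_\rR,\quad \psi:=\delta'\|\mQ\|_\rC,\quad \chi:=\max_{\|x\|=1}\|\mP x\|_\rR .
\end{gather*}
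Thus $\mP\mx_k=\mx_k-\one\ox_k$ is the consensus error. Our only condition on the stepsize is
\begin{equation}\label{step}
\alpha\Gamma L\le\frac12,\qquad\text{where }\ \Gamma:=\frac{14\,\phi\delta\psi}{ab}.
\end{equation}
Since $\theta\le\phi\delta\psi$ (Lemma~\ref{lem:proj} in the Appendix), it implies
\begin{equation}\label{ta}
\ta\mu\le\ta L\le ab/28 .
\end{equation}
We put $\lambda:=\sqrt{1-\ta\mu}$.

\subsection{Preliminary Analysis}

Because $\PC\nabla F(\mx^*)=0$, the matrix $\ms^*:=\sum_{j\ge0}(\mC_\gamma-\PC)^j\nabla F(\mx^*)$ solves $(\mI-\mC_\gamma)\ms^*=\nabla F(\mx^*)$. Let
\begin{gather*}
\mg_k:=\nabla F(\mx_k)-\nabla F(\mx^*),\qquad \mG_k:=\mg_k+\gamma\meps_k,\\
\mz_k:=\mQ(\ms_k-\ms^*).
\end{gather*}
Then \eqref{alg_s} reads $\ms_{k+1}-\ms^*=\mC_\gamma(\ms_k-\ms^*)+\mG_k$, and \eqref{alg} gives
\begin{subequations}\label{filter}
\begin{align}
\mz_{k+1}&=(\mC_\gamma-\PC)\mz_k+\mQ\mG_k,\label{f_z}\\
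\my_k&=(\mC_\gamma-\PC-\mI)\mz_k+\mG_k,\label{f_y}\\
\mP\mx_{k+1}&=(\mR_\eta-\PR)\mP\mx_k-\alpha\mP\my_k+\eta\mP\mxi_k.\label{f_x}
\end{align}
\end{subequations}
The first two lines show that $\my_k=\mz_{k+1}-\mz_k+\PC\mG_k$. We move the increment of $\mz_k$ into the average by defining
\[
\mw_k:=\PR(\mx_k+\alpha\mz_k)-\mx^* .
\]
Multiplying \eqref{alg_x} by $\PR$ and using $\PR\PC=\theta\mJ$, we obtain
\begin{equation}\label{w}
\mw_{k+1}=\mw_k-\ta\mJ\mg_k+(\eta\PR\mxi_k-\ta\gamma\mJ\meps_k).
\end{equation}
This is a step along the exact average of the local gradients, plus fresh noise whose second moment is at most
\[
\nu^2:=\ta^2\sigma_s^2+\|u\|^2\sigma_x^2/n .
\]
The agents differ from the corrected average by
\begin{equation}\label{Delta}
\Delta_k:=\mx_k-\mx^*-\mw_k=\mP\mx_k-\alpha\PR\mz_k .
\end{equation}

Given a horizon $m$, we measure a sequence $e_k\ge0$ in one of two ways:
\begin{subequations}\label{size}
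\begin{align}
\N{e}&:=\Big((1-\lambda^2)\sum_{k=0}^m\lambda^{2(m-k)}e_k^2\Big)^{1/2},\label{size2}\\
\text{or}\quad\N{e}&:=\max_{0\le k\le m}\lambda^{m-k}e_k.\label{sizemax}
\end{align}
\end{subequations}
For a random sequence, $\N{\mz}_\rC$ means the size of the sequence $|\mz_k|_\rC$, and likewise for the other norms.

\subsection{Main Results}

The first result is the gain of the filter \eqref{filter}. It comes from applying the triangle inequality to the three lines in turn.

\begin{lemma}\label{lem:gain}
Let Assumptions \ref{asp:f}--\ref{asp:graph} and \eqref{step} hold, and put $N:=\alpha\Gamma\sigma_s+\chi\sigma_x/\sqrt a$. For either choice in \eqref{size},
\[
\max\{\N{\Delta},\N{\mP\mx}_\rR\}\le\alpha\Gamma\N{\mg}+N+\mathcal{O}(\lambda^m).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gain}.
\end{proof}

\begin{theorem}\label{thm}
Let Assumptions \ref{asp:f}--\ref{asp:graph} and \eqref{step} hold, and put $\Phi:=2\nu/\sqrt{\ta\mu}+5\sqrt\kappa\,N$. Then
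\begin{align*}
|\mx_k-\mx^*|&\le\Phi+\mathcal{O}(\lambda^k),\\
|\mx_k-\one\ox_k|_\rR&\le\alpha\Gamma L\Phi+N+\mathcal{O}(\lambda^k),
\end{align*}
where $\lambda^2=1-\ta\mu$. The implied constants do not depend on the noise.
\end{theorem}

\begin{proof}
Let $D(\mx',\mx):=F(\mx')-F(\mx)-\langle\nabla F(\mx),\mx'-\mx\rangle$. Expanding the definition gives the three-point identity
\begin{multline*}
\langle\mw_k,\mg_k\rangle=D(\mx^*+\mw_k,\mx^*)\\
+D(\mx^*,\mx_k)-D(\mx^*+\mw_k,\mx_k).
\end{multline*}
By the textbook bounds \eqref{bregman} on $D$,
\[
2\langle\mw_k,\mg_k\rangle\ge\mu\|\mw_k\|^2+\|\mg_k\|^2/L-L\|\Delta_k\|^2 .
\]
Take second moments in \eqref{w}. The orthogonal projection $\mJ$ fixes $\mw_k$, and $\ta\le1/(2L)$, so
\begin{align*}
|\mw_{k+1}|^2&\le|\mw_k|^2-2\ta\bE\langle\mw_k,\mg_k\rangle+\ta^2|\mg_k|^2+\nu^2\\
&\le\lambda^2|\mw_k|^2+\ta L\Big(|\Delta_k|^2-\frac{|\mg_k|^2}{2L^2}\Big)+\nu^2 .
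\end{align*}
Iterating, and using the size \eqref{size2}, we get
\[
|\mw_{m+1}|^2\le\lambda^{2m+2}|\mw_0|^2+\kappa\Big(\N{\Delta}^2-\frac{\N{\mg}^2}{2L^2}\Big)+\frac{\nu^2}{\ta\mu}.
\]
By Lemma~\ref{lem:gain} and \eqref{step}, $\N{\Delta}\le\N{\mg}/(2L)+N+\mathcal{O}(\lambda^m)$. The expression in parentheses is therefore at most $2(N+\mathcal{O}(\lambda^m))^2$, and
\begin{equation}\label{wbound}
|\mw_k|\le\nu/\sqrt{\ta\mu}+\sqrt{2\kappa}\,N+\mathcal{O}(\lambda^k).
\end{equation}

Now use the size \eqref{sizemax}. As $\|\mg_k\|\le L\|\mx_k-\mx^*\|$, relation \eqref{Delta} and Lemma~\ref{lem:gain} yield
\[
\N{\mx-\mx^*}\le\N{\mw}+\tfrac12\N{\mx-\mx^*}+N+\mathcal{O}(\lambda^m).
\]
With \eqref{wbound} and $2\sqrt2+2<5$, this gives $\N{\mx-\mx^*}\le\Phi+\mathcal{O}(\lambda^m)$, which contains the first claim. The second follows from Lemma~\ref{lem:gain}, since $\N{\mg}\le L\Phi+\mathcal{O}(\lambda^m)$.
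\end{proof}

The first bound also holds for $|\ox_k-x^*|$, because $\ox_k$ is a convex combination of the local iterates. Without noise the method converges linearly to $x^*$. For a fixed problem, fixed $\mR_\eta,\mC_\gamma$ and $\alpha\to0$, the limiting mean-square optimization error is $\mathcal{O}(\alpha\sigma_s^2+\sigma_x^2/\alpha)$, and the consensus error is $\mathcal{O}(\alpha^2\sigma_s^2+\sigma_x^2)$.

We now pass to the constants of \cite[Theorem~1]{pu}. In our notation, with $U:=\|u\|/n$ and $r:=\|\mR_\eta-\mI\|$, they are $c_9=\chi^2$ and
{\small
\begin{align*}
(c_1,\dots,c_4)&=\Big(\frac{2\theta L^2}{\mu n},\frac{2U^2}{\theta\mu},\frac{\theta^2}{n^2},U^2\Big),\\
(c_5,\dots,c_8)&=\frac{4\phi^2}{a}\Big(L^2\|v\|_\rR^2,\frac{2L^2\|v\|_\rR^2}{n},\delta^2,\frac{\|v\|_\rR^2}{n}\Big),\\
(c_{10},c_{11},c_{12})&=\frac{2\psi^2L^2}{b}\Big(3L^2\|v\|^2,\,3r^2+\frac{6\|v\|^2}{n},\,3\Big),\\
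(c_{13},c_{14})&=\frac{2\psi^2}{b}\Big(\frac{3\|v\|^2}{n}+4,\,L^2\Big).
\end{align*}}%
(The square on $\delta$ in $c_7$ is missing in \cite{pu}, where this constant comes from squaring $\|\cdot\|_\rR\le\delta\|\cdot\|_\rC$.) They define
{\small
\begin{gather*}
\mA=[a_{ij}]=\begin{bmatrix}
1-\ta\mu&c_1\alpha&c_2\alpha\\
c_5\alpha^2&1-\frac a2+c_6\alpha^2&c_7\alpha^2\\
c_{10}\alpha^2&c_{11}&1-\frac b2+c_{12}\alpha^2
\end{bmatrix},\\
\mB=\sigma_s^2\,(c_3\alpha^2,c_8\alpha^2,c_{13})^\T+\sigma_x^2\,(c_4,c_9,c_{14})^\T,
\end{gather*}}%
and the stepsize condition
\begin{equation}\label{pustep}
\alpha^2\le\min\Big\{\frac{a}{6c_6},\frac{b}{6c_{12}},\frac{2d_3}{d_2+\sqrt{d_2^2+4d_1d_3}}\Big\}.
\end{equation}
Here $d_1=c_1c_7c_{10}$, $d_3=\mu\vartheta ab/18$ and
\[
d_2=c_2c_5c_{11}+\tfrac a2c_2c_{10}+\mu\vartheta c_7c_{11}+\tfrac b2c_1c_5 .
\]
The derivation in \cite{pu} leads to $\vartheta=u^\T v/n$, while the printed value is $\vartheta=u^\T v$. We allow both.

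\begin{corollary}[Theorem 1 of \cite{pu}]\label{cor}
Let Assumptions \ref{asp:f}--\ref{asp:graph} and \eqref{pustep} hold.

(i) Theorem~\ref{thm} applies, and $\lambda^2\le\rho(\mA)$.

(ii) If $\vartheta=u^\T v/n$, then $\rho(\mA)<1$.

(iii) Whenever $\rho(\mA)<1$, the vector $Z:=(\mI-\mA)^{-1}\mB$ satisfies
\begin{align*}
\sup_{l\ge k}\bE\|\ox_l-x^*\|^2&\le Z_1+\mathcal{O}(\rho(\mA)^k),\\
\sup_{l\ge k}\bE\|\mx_l-\one\ox_l\|_\rR^2&\le Z_2+\mathcal{O}(\rho(\mA)^k).
\end{align*}
In particular, the two upper limits are at most $Z_1$ and $Z_2$.
\end{corollary}

\begin{proof}
Since $\|v\|^2\ge n$, we have $c_{11}\ge12\psi^2L^2/b$. For either value of $\vartheta$, condition \eqref{pustep} gives
\[
\alpha^2\le\frac{d_3}{d_2}\le\frac{ab}{18c_7c_{11}}\le\frac1{864}\Big(\frac{ab}{\phi\delta\psi L}\Big)^2 .
\]
This implies \eqref{step}, as $864>28^2$. Also $\lambda^2=a_{11}\le\rho(\mA)$, because $\mA$ is nonnegative. This proves (i). Parts (ii) and (iii) are checked in Appendix~\ref{app:cor}.
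\end{proof}

\section{An Example}\label{sec:example}

Apart from the misprint in $c_7$, Corollary~\ref{cor} departs from the wording of \cite{pu} in two places. In both, the literal wording is false, and the corollary states what the argument of \cite{pu} is designed to prove. Take $n=100$, $p=1$, $f_i(x)=x^2/2$, $L=1$, $\mu=1/2$, $\mR=\mC=\mJ$, $\gamma=\eta=1$ and $\alpha=1/40$. Use Euclidean norms, with $\delta=\delta'=1$.

First, the printed value $\vartheta=u^\T v$ does not ensure $\rho(\mA)<1$. It gives $(d_1,d_2,d_3)=(96,3908,25/9)$, and $c_6=8$, $c_{12}=6$, so \eqref{pustep} holds. However,
\[
\det(\mI-\mA)\le\alpha/8-c_2c_5c_{11}\alpha^3=\alpha/8-288\alpha^3<0,
\]
so $\rho(\mA)>1$. Theorem~\ref{thm} still proves linear convergence to a neighborhood for this stepsize.

Second, the linear rate describes the approach to the bounds $Z_j$. It need not describe the approach to the upper limits themselves. Let $\meps_k=0$ and $\mxi_k=\pm\one/\sqrt{k+1}$, with independent fair signs. Then $|\ox_{k+1}|^2=(1-\alpha)^2|\ox_k|^2+1/(k+1)$, which tends to zero, but not geometrically.

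\section{Conclusions}\label{sec:conclusions}

In this paper, we reduced the convergence of R-Push-Pull to the identity \eqref{w}, the gain of a stable filter and a three-point inequality. The resulting stepsize condition depends only on $L$ and the network, and it includes the range of \cite{pu}. The rate and the error bounds of \cite{pu} are recovered as a corollary.

\begin{thebibliography}{99}
\bibitem{pushpull} S. Pu, W. Shi, J. Xu, and A. Nedi\'c, ``Push-pull gradient methods for distributed optimization in networks,'' arXiv:1810.06653.
\bibitem{ab} R. Xin and U. A. Khan, ``A linear algorithm for optimization over directed graphs with geometric convergence,'' \emph{IEEE Control Syst. Lett.}, vol.~2, 2018.
\bibitem{pu} S. Pu, ``A robust gradient tracking method for distributed optimization over directed networks,'' arXiv:2003.13980.
\bibitem{quli} G. Qu and N. Li, ``Harnessing smoothness to accelerate distributed optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, 2018.
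\bibitem{punedic} S. Pu and A. Nedi\'c, ``Distributed stochastic gradient tracking methods,'' arXiv:1805.11454.
\bibitem{wangbasar} Y. Wang and T. Ba\c{s}ar, ``Gradient-tracking-based distributed optimization with guaranteed optimality under noisy information sharing,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023.
\bibitem{zhao} S. Zhao, S. Song, and Y. Liu, ``A variance-reduced aggregation based gradient tracking method for distributed optimization over directed networks,'' arXiv:2307.14776.
\bibitem{wwc} Y. Wang, M. Wang, and X. Cao, ``Noise-robust distributed optimization over directed graphs with row stochastic matrices,'' arXiv:2609.29481.
\bibitem{alghunaim} S. A. Alghunaim, ``Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis,'' arXiv:2608.16271.
\bibitem{liang} L. Liang, G. Luo, and K. Yuan, ``On the linear speedup of the push-pull method for decentralized optimization over digraphs,'' arXiv:2506.18075.
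\bibitem{youpu} R. You and S. Pu, ``Stochastic push-pull for decentralized nonconvex optimization,'' preprint, 2025.
\bibitem{dong} S. Dong, W. Xia, and H. Tao, ``Accelerated push-pull with local updates for decentralized stochastic optimization,'' arXiv:2610.35275.
\bibitem{mania} H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, ``Perturbed iterate analysis for asynchronous stochastic optimization,'' \emph{SIAM J. Optim.}, vol.~27, 2017.
\bibitem{stich} S. U. Stich and S. P. Karimireddy, ``The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates,'' \emph{J. Mach. Learn. Res.}, vol.~21, 2020.
\bibitem{diging} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol.~27, 2017.
\bibitem{chenteboulle} G. Chen and M. Teboulle, ``Convergence analysis of a proximal-like minimization algorithm using Bregman functions,'' \emph{SIAM J. Optim.}, vol.~3, 1993.
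\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{szyld} D. B. Szyld, ``The many proofs of an identity on the norm of oblique projections,'' \emph{Numer. Algorithms}, vol.~42, 2006.
\bibitem{bp} A. Berman and R. J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
\end{thebibliography}

\section{APPENDIX}

\subsection{Supporting Lemmas}\label{app:support}

Under Assumption~\ref{asp:f} we have \cite[Section~2.1]{nesterov}
\begin{equation}\label{bregman}
\begin{gathered}
\mu\|\mx'-\mx\|^2\le2D(\mx',\mx)\le L\|\mx'-\mx\|^2,\\
\|\nabla F(\mx')-\nabla F(\mx)\|^2\le2L\,D(\mx',\mx).
\end{gathered}
\end{equation}

\emph{Proof of Lemma~\ref{lem:network}:}
In the Markov chains with transition matrices $\mR_\eta$ and $\mC_\gamma^\T$, the common root can be reached from every state. Each chain therefore has a single closed class, which contains that root and is aperiodic because the diagonal is positive. By the convergence theorem for finite chains, $\mR_\eta^k\to\PR$ and $\mC_\gamma^k\to\PC$, where the stationary laws $u/n$ and $v/n$ are both positive at the root. Hence $\theta>0$.

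The powers of $\mathbf{M}:=\mR_\eta-\PR$ tend to zero, so we can choose $\tau\in(\rho(\mathbf{M}),1)$. Then $\|x\|_\rR^2:=\sum_{j\ge0}\tau^{-2j}\|\mathbf{M}^jx\|^2$ gives $\tau_\rR\le\tau$. The norm $\|\cdot\|_\rC$ is built in the same way. \hfill$\blacksquare$

\begin{lemma}\label{lem:proj}
We have $\phi,\psi,\chi\ge1$, $\|\PR\|_\rR=\phi$ and
\[
\max\{\|\mx\|_\rC,\|\mQ\mx\|_\rC,\|\PC\mx\|_\rC\}\le\psi\|\mx\|.
\]
Moreover, $\|v\|_\rR\le\delta\psi\sqrt n$ and $\theta\le\phi\delta\psi$.
\end{lemma}
\begin{proof}
A projection $\Pi\ne0,\mI$ on an inner-product space satisfies $\|\Pi\|=\|\mI-\Pi\|\ge1$ \cite{szyld}. This gives the first sentence. The second follows from $v=\PC\one$ and $\theta\one=\PR v$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gain}}\label{app:gain}

Both sizes in \eqref{size} are monotone and subadditive. The constant sequence $1$ has size at most $1$, and a delay by one step multiplies the size by at most $1/\lambda$. If $e_{k+1}\le\tau e_k+e'_k$ with $0\le\tau<\lambda$, it follows that $\N{e}\le\lambda^me_0+(\tau\N{e}+\N{e'})/\lambda$, that is,
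\begin{equation}\label{rule}
\N{e}\le\frac{\N{e'}+\lambda^{m+1}e_0}{\lambda-\tau}.
\end{equation}
By \eqref{ta}, $\lambda-\tau_\rR=(a-\ta\mu)/(\lambda+\tau_\rR)\ge a/2.1$. Likewise $\lambda-\tau_\rC\ge b/2.1$.

Let $\mo_0:=0$ and $\mo_{k+1}:=(\mR_\eta-\PR)\mo_k+\eta\mP\mxi_k$. By independence, $|\mo_{k+1}|_\rR^2\le\tau_\rR^2|\mo_k|_\rR^2+\chi^2\sigma_x^2$, so $|\mo_k|_\rR\le\chi\sigma_x/\sqrt a$. The sequence $\mP\mx_k-\mo_k$ obeys \eqref{f_x} without its last term. Up to terms $\mathcal{O}(\lambda^m)$ that come from $\mz_0$ and $\mP\mx_0$, the three lines of \eqref{filter}, with \eqref{rule} and Lemma~\ref{lem:proj}, give
\begin{align}
\N{\mz}_\rC&\le(2.1\psi/b)\N{\mG},\notag\\
\N{\my}_\rC&\le2\N{\mz}_\rC+\psi\N{\mG}\le(5.2\psi/b)\N{\mG},\label{ybound}\\
\N{\mP\mx}_\rR&\le(2.1\alpha\phi\delta/a)\N{\my}_\rC+\chi\sigma_x/\sqrt a.\notag
\end{align}
By \eqref{Delta}, both quantities in the lemma are at most $\N{\mP\mx}_\rR+\alpha\phi\delta\N{\mz}_\rC$. The result follows from $2.1\cdot5.2+2.1<14$ and $\N{\mG}\le\N{\mg}+\sigma_s$. \hfill$\blacksquare$

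\subsection{The Constants in Corollary~\ref{cor}}\label{app:cor}

\subsubsection*{Part (ii)}
This is a statement about the matrix $\mA$ alone, and the calculation is that of \cite{pu}. Condition \eqref{pustep} gives $1-a_{22}\in[a/3,a/2]$, $1-a_{33}\in[b/3,b/2]$ and $d_1\alpha^4+d_2\alpha^2\le d_3$. If $m_2$ is the leading $2\times2$ minor of $\mI-\mA$, expanding the determinant yields
\[
(1-a_{33})m_2\ge\det(\mI-\mA)\ge\alpha(2d_3-d_2\alpha^2-d_1\alpha^4)>0 .
\]
So all leading principal minors of $\mI-\mA$ are positive. For $\mA\ge0$ this is equivalent to $\rho(\mA)<1$ \cite[Chapter~6]{bp}.

\subsubsection*{Part (iii)}
If $\sigma_s=\sigma_x=0$, the claim follows from part (i). Otherwise $Z\ge\mB>0$. Write $[\mx]:=\limsup_k|\mx_k|$, and set
\begin{gather*}
E:=[\ox-x^*],\qquad T:=[\mQ\my]_\rC,\\
M:=\big(4\alpha^2\phi^2[\my]_\rR^2/a^2+2\chi^2\sigma_x^2/a\big)^{1/2}.
\end{gather*}
These are finite by Theorem~\ref{thm} and \eqref{ybound}. We show that $E^2<Z_1$ and $[\mP\mx]_\rR^2\le M^2<Z_2$. The bounds in (iii) then hold for all large $k$ even without the remainder.

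Let $t:=\max\{1,M^2/Z_2\}$ and $Y:=tZ$, so that $M^2\le Y_2$ and $Y\ge\mA Y+\mB$. Dropping nonnegative terms and using $\|v\|^2\ge n$, we get
{\small
\begin{subequations}
\begin{align}
Y_1&\ge\frac{2\kappa^2Y_2}{n}+\frac{2U^2Y_3}{\theta^2\mu^2}+\frac{U^2\sigma_x^2}{\ta\mu},\label{Y1}\\
Y_2&\ge\frac{8\alpha^2\phi^2}{a^2}\Big(\delta^2Y_3+\|v\|_\rR^2\big(L^2Y_1+\tfrac{\sigma_s^2}{n}\big)\Big)+\frac{2\chi^2\sigma_x^2}{a},\label{Y2}\\
Y_3&\ge\frac{4\psi^2}{b^2}\big((3r^2+6)L^2Y_2+7\sigma_s^2\big).\label{Y3}
\end{align}
\end{subequations}}%
We use one rule. If bounded nonnegative sequences satisfy $e_{k+1}^2\le(\tau e_k+e_k')^2+c$ with $0\le\tau<1$, then
\begin{equation}\label{limrule}
[e]^2\le\frac{[e']^2}{(1-\tau)^2}+\frac{c}{1-\tau},
\end{equation}
because $(\tau e+e')^2\le\tau e^2+e'^2/(1-\tau)$.

Applied to \eqref{f_x}, with $1-\tau_\rR\ge a/2$, the rule gives $[\mP\mx]_\rR\le M$. Also $\alpha[\my]+\sigma_x\le M$, so the increments $\mx_{k+1}-\mx_k=(\mR_\eta-\mI)\mP\mx_k-\alpha\my_k+\eta\mxi_k$ have limiting size at most $(r+1)M$. By \eqref{alg_s},
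\[
\mQ\my_{k+1}=(\mC_\gamma-\PC)\mQ\my_k+\mQ(\mG_{k+1}-\mG_k),
\]
whence $T\le(2\psi/b)((r+1)LM+\sqrt2\sigma_s)$. For $S:=T+\psi LM$, the Cauchy--Schwarz inequality and \eqref{Y3} yield
\begin{align}
S^2&\le\frac{4\psi^2}{b^2}\big(rLM+\tfrac32LM+\sqrt2\sigma_s\big)^2\notag\\
&\le\big(\tfrac13+\tfrac38+\tfrac27\big)Y_3=\tfrac{167}{168}Y_3.\label{S}
\end{align}
As $Y_3\ge28\sigma_s^2$ and $\ta\mu\le1/28$, we also have $T^2+\ta\mu\sigma_s^2/2<Y_3$.

Put $\ell_k:=\one^\T\mg_k/n-\nabla f(\ox_k)$, so that $[\ell]\le LM/\sqrt n$. Then
\begin{equation}\label{ysplit}
\my_k=\mQ\my_k+v\ell_k+v\big(\nabla f(\ox_k)+\gamma\one^\T\meps_k/n\big),
\end{equation}
and \eqref{alg_x} gives
\begin{multline*}
\ox_{k+1}=\ox_k-\ta\nabla f(\ox_k)-\ta\ell_k\\
-\tfrac{\alpha}{n}u^\T\mQ(\my_k-\gamma\meps_k)+\tfrac1nu^\T(\eta\mxi_k-\alpha\gamma\meps_k).
\end{multline*}
The matrix $\my_k-\gamma\meps_k$ depends only on earlier noise. Hence the last term is independent of the others, and $|\mQ(\my_k-\gamma\meps_k)|\le|\mQ\my_k|$. The map $x\mapsto x-\ta\nabla f(x)$ fixes $x^*$. It is $(1-\ta\mu)$-Lipschitz, being the gradient of a convex $(1-\ta\mu)$-smooth function. So \eqref{limrule} and \eqref{Y1} give
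{\small
\begin{align*}
E^2&\le\Big(\frac{\kappa M}{\sqrt n}+\frac{UT}{\theta\mu}\Big)^2+\frac{U^2(\alpha^2\sigma_s^2+\sigma_x^2)}{\ta\mu}\\
&\le\frac{2\kappa^2M^2}{n}+\frac{2U^2(T^2+\ta\mu\sigma_s^2/2)}{\theta^2\mu^2}+\frac{U^2\sigma_x^2}{\ta\mu}<Y_1 .
\end{align*}}%
Finally, \eqref{ysplit} and $\|v\|_\rR\le\delta\psi\sqrt n$ show that
\[
[\my]_\rR\le\delta S+\|v\|_\rR\big(L^2E^2+\sigma_s^2/n\big)^{1/2}.
\]
Insert this in the definition of $M$. By \eqref{S} and \eqref{Y2}, we obtain $M^2<Y_2=tZ_2$. This forces $t=1$, so $E^2<Z_1$ and $M^2<Z_2$. \hfill$\blacksquare$

\end{document}
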